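# Fairness Despite Manipulation: Group-Fair Classification at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-fair classifiers are trained on truthful data and then applied to people who can misreport. Estornell, Das, Liu and Vorobeychik showed that this can leave a fair classifier less fair than a conventional one. We ask whether one deterministic, group-blind classifier can be fair at *every* manipulation budget, and what this costs in accuracy. With a single feature, it can happen that only constant classifiers succeed. With two or more features and smooth densities, every exactly fair classifier with a regular boundary can be changed on a set of probability zero so that it is exactly fair at all budgets. This holds for any norm cost and any number of groups, and the fraction of agents who manipulate at budget $B$ is $O(B\log(1/B))$. We then determine the accuracy lost when the budget is known only to lie in $[0,b]$. Under smoothness assumptions it is $\kappa b+o(b)$, where $\kappa$ is the value of an explicit linear program. For two groups, the loss falls to order $b^2$ whenever the fair decision boundary crosses the conventional one. This is the order of the loss with no fairness constraint at all.

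## 1 Introduction

Lenders, schools and public agencies delegate decisions to classifiers, and often require these to treat demographic groups alike. The requirement is checked on data collected before deployment. After deployment, applicants who would be rejected have reason to misreport.

Estornell et al. (2021, 2023) showed that this can undo the guarantee. In their model, each agent may alter its features at a cost of at most a budget $B$, and the classifier cannot see group membership. For thresholds on one feature, under single-crossing assumptions, a fair classifier that is more selective than the conventional one becomes the less fair of the two for a range of budgets. They call this *fairness reversal* and observe it frequently in experiments.

Their work leaves open what a designer can do about it. A known budget can be anticipated by moving the decision boundary, but budgets are hard to observe and may change. We therefore ask for one classifier that is fair at every budget. This is a continuum of constraints, and they cannot be handled separately, because the acceptance set determines the outcome at all budgets.

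**Summary of results:** With one feature, the constraints can rule out every nonconstant classifier (Theorem 1). With two or more, they can be met exactly, at no cost in accuracy on truthful agents (Theorem 2). Hence selectivity on truthful data does not by itself force a reversal.

We then find the optimal worst-case loss of accuracy over budgets in $[0,b]$, including its leading constant as $b\to0$ (Theorem 3). The lower bound applies to randomized classifiers that need only be fair at the two budgets $0$ and $b$. A deterministic classifier matches it while being fair on the whole interval.

**Selectivity and the price of fairness:** The size of the loss depends on who lives along the decision boundary. If the advantaged group is overrepresented all along it, as in the selective case of Estornell et al., the gains of that group must be offset elsewhere or absorbed by a safety margin. This typically costs $\Theta(b)$. If each group is overrepresented somewhere on the boundary, the offset can be made among borderline agents, and it costs $O(b^2)$ (Theorem 4 and Corollary 1).

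These are population-level results. The cost norm is known and common to all groups, our classifiers are not monotone, and the accuracy guarantees concern small budgets.

## 2 Related Work

Two strands of literature are relevant. The first is strategic classification (Hardt et al., 2016) and its unequal effects on groups (Hu et al., 2019; Milli et al., 2019). Keswani and Celis (2022) constrain the gap in expected manipulation cost. Diana et al. (2024) learn minimax-fair classifiers when costs are known. Lv et al. (2026) mitigate reversal by concealing which fairness constraint is in force. Rosenfeld and Rosenfeld (2024) minimize the worst-case risk of linear classifiers over unknown costs, without fairness constraints. When agents weigh a fractional gain in acceptance probability against its cost, randomization can deter manipulation (Braverman and Garg, 2020). We keep the hard budgets of Estornell et al., under which it cannot.

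The second strand is fairness of recourse. Gupta et al. (2019) equalize mean distance to the decision boundary, and Guldogan et al. (2023) equalize the chance of crossing it at one fixed budget. Kavouras et al. (2023) propose equality at every budget as an auditing criterion. We know of no earlier general existence theorem for such classifiers, or determination of their optimal accuracy.

Our proofs use several known ideas. These are the Lagrangian form of optimal fair classifiers (Menon and Williamson, 2018), Steiner's tube formula, and the classical reduction of a Volterra equation of the first kind by differentiation. One step of our lower bound is a version of the lower semicontinuity that links Minkowski content to perimeter (Chambolle et al., 2014; see Bungert and Stinson, 2024, for adversarial learning). We prove the version we need.

## 3 Preliminaries

An agent has features $x\in\mathbb R^d$, a group $g$ from a finite set, and a label $y\in\{0,1\}$. For each $(g,y)$, we assume that the density of $x$ is a Schwartz function. This covers Gaussian mixtures and smooth densities of compact support. Let $h$ be the marginal density of $x$, and let $w(x)=(2\,\mathbb P(y=1\mid x)-1)h(x)$.

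A fairness criterion is a function $\delta:\mathbb R^d\to\mathbb R^m$, each coordinate of which is a difference of two conditional densities of $x$. Conditioning on two groups compares their positive rates (PR). Conditioning also on $y=1$ or $y=0$ compares true or false positive rates. Several coordinates express equalized odds or more groups. In all cases $\int\delta=0$ and $|\delta|\le Ch$.

If the agents with true features in $S$ end up accepted, the disparity and error are
$$\Delta(S)=\int_S\delta,\qquad \operatorname{err}(S)=\mathbb P(y=1)-\int_S w .$$
We call $S$ *$\beta$-fair* if $|\Delta(S)|_\infty\le\beta$, and *exactly fair* if $\Delta(S)=0$.

Reporting $x'$ in place of $x$ costs $\|x-x'\|$, for a norm with closed unit ball $K$ and dual norm $N$. Distances are measured in this norm, and $|\cdot|$ is Euclidean. We identify a classifier with its acceptance set $A$, which is closed so that a cheapest successful report exists. At budget $B$ the accepted agents form
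$$A^B=\{x:\operatorname{dist}(x,A)\le B\}.$$
For open $U$, write $U_B=\{x:\operatorname{dist}(x,U^c)>B\}$. If $A^c$ is a disjoint union of open *cells* $U$, then the agents rejected at budget $B$ form the union of the sets $U_B$. We write $|T|_{d+1}$ for the $C^{d+1}$ norm of a function $T$.

**Definition 1 (Mixed).** A set $E$ is *mixed* if the convex cone generated by $\delta(E)$ is a linear subspace.

For $m=1$, this says that $\delta$ takes both signs on $E$ or vanishes on $E$. Every open set with $\Delta(E)=0$ is mixed. Otherwise some linear functional of $\delta$ would be nonnegative on $E$ and not identically zero, and would have positive integral.

## 4 Classifiers on a Single Variable

With one feature, exact fairness on a range of budgets can be unattainable, however complicated the classifier.

**Theorem 1.** *Let $d=1$ and let fairness be defined by PR. Suppose that $x$ is standard normal in group 0, and that in group 1 it is a standard normal plus an independent uniform variable on $[0,1]$. If $b>0$ and $A^B$ is exactly fair for all $B\in[0,b]$, then $A=\emptyset$ or $A=\mathbb R$.*

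Here $\mathbb P(g=1\mid x)$ is increasing, so it satisfies the single-crossing condition of Estornell et al.

*Proof sketch.* Rejected intervals of different lengths disappear at different budgets, so the intervals of each length must cancel among themselves. Gaussian deconvolution shows that they cannot. Full proofs of all results are in the supplement.

## 5 Multivariate Classifiers

From now on $d\ge2$.

### 5.1 Preparations

An interval has only one shape parameter. In higher dimensions a single cell can encode a whole function.

**Definition 2 (Teardrop).** Fix $e$ with $\|e\|=1$. Let $c:[0,1]\to[2,\infty)$ be continuous and nondecreasing, and put $z(s)=\int_s^1c$. The *teardrop with speed $c$* is
$$H=\bigcup_{0<s\le1}\big(z(s)e+s\operatorname{int}K\big).$$

Let $\zeta(u)$ be the derivative of the norm at $u$ in direction $e$, defined almost everywhere. Let $\nu$ be the measure on $\partial K$ for which $dx=t^{d-1}dt\,\nu(du)$ when $x=tu$.

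**Lemma 1.** *A teardrop is open and convex, and $H_1=\emptyset$. For continuous $f$ and $\tau\in[0,1]$,*
$$\int_{H_\tau}f=\int_{(1-\tau)K}f+\int_\tau^1(s-\tau)^{d-1}\int_{\partial K}\big(c(s)\zeta(u)-1\big)_+\,f\big(z(s)e+(s-\tau)u\big)\,\nu(du)\,ds. \tag{1}$$

We read (1) as a Volterra equation for the speed. Solving it shows that teardrops can reproduce any small smooth disparity curve exactly.

**Lemma 2.** *Suppose the convex cone generated by $\delta(E)$ is $\mathbb R^m$. There are constants $L_0,\eta,c_0>0$, weights $\omega_1,\dots,\omega_I>0$, and disjoint open balls $U_1,\dots,U_I$ centered in $E$, which may be taken arbitrarily small, with these properties.*

*(a) For each unit vector $v\in\mathbb R^m$, there is an $i$ with $v\cdot\delta\ge c_0$ on $U_i$.*

*(b) Let $0<r\le\eta$ and $n\ge1/\eta$, and choose any $\lfloor\omega_in\rfloor$ sites $x_{ij}\in U_i$ for each $i$. Let $T:[0,1]\to\mathbb R^m$ satisfy $|T|_{d+1}\le\eta nr^d$ and $T^{(k)}(1)=0$ for $0\le k<d$. Then there are teardrops $H^i\subset L_0K$ with*
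$$\sum_{i,j}\Delta\big((x_{ij}+rH^i)_{r\tau}\big)=T(\tau)\quad\text{for all }\tau.$$
*The same holds for $T$ defined only on $[0,\frac12]$, with no vanishing condition.*

### 5.2 Fair classifiers that stay fair when agents are strategic

Call a classifier $F$ *regular* if $\mathbb P(\operatorname{dist}(x,\partial F)\le t)=O(t)$. Examples include linear classifiers, decision trees, ReLU networks, and sets with compact Lipschitz boundary.

**Theorem 2.** *Let $d\ge2$ and let the cost be any norm. Let $F$ be regular, and suppose that it is exactly fair, or more generally that $F^c$ is mixed. Then there are $r_0>0$, which may be taken arbitrarily small, and a classifier $A\supseteq F$ such that:*

1. $\mathbb P(x\in A\setminus F)=0$;
2. $\Delta(A^B)=(1-B/r_0)_+^d\,\Delta(F)$ *for every* $B\ge0$;
3. $\mathbb P(x\in A^B\setminus F)=O(B\log(1/B))$ *as* $B\to0$.

*In particular, if $F$ is exactly fair for truthful agents, then $A$ is exactly fair at every budget.*

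*Proof sketch.* Fill most of $F^c$ with small boxes. Their combined disparity curve is close to the desired one, and a few teardrops remove the difference. The uncovered remainder has zero disparity, so we can repeat on it at a smaller scale. The classifier rejects exactly the union of all these cells.

If a conventional classifier $F_C$ is strictly less fair than $F$ on truthful data, it remains so for small $B$ by continuity. Taking $r_0$ small then gives $|\Delta(A^B)|_\infty\le|\Delta(F_C^B)|_\infty$ for all $B$, so no reversal occurs. Under exact PR fairness, the cost of the cheapest successful report has the same distribution in every group. Fairness also persists if budgets vary across agents independently of $(x,g,y)$.

Item 3 says that $A$ admits only a logarithmic factor more manipulators than a typical classifier does at small budgets. The constant depends on $r_0$, and the construction accepts everyone once $B\ge r_0$. Some such limitation is unavoidable. If one group lies within distance $r$ of $F$, then any $A\supseteq F$ with equal positive rates at budget $r$ accepts almost everyone at that budget.

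### 5.3 Accuracy when the budget is unknown vs. when it is known

Fix $\beta\ge0$. Let $F$ be the most accurate $\beta$-fair classifier for truthful agents, and put $\Delta^*=\Delta(F)$. The directions in which the disparity may move form the cone
$$\mathcal T=\{u\in\mathbb R^m:\ u_k\le0\text{ if }\Delta^*_k=\beta,\ \ u_k\ge0\text{ if }\Delta^*_k=-\beta\}.$$
We assume the usual Lagrangian form without ties, together with smoothness and nondegeneracy.

* **(A1)** There is $\lambda\in\mathbb R^m$, with $\lambda\cdot u\le0$ on $\mathcal T$, such that $\ell=w-\lambda\cdot\delta$ is nonnegative on $F$ and nonpositive off $F$. Also $\mathbb P(\ell(x)=0)=0$.
* **(A2)** The boundary $\partial F$ is $C^2$ and is touched at each point, from both sides, by Euclidean balls of a fixed radius. The dual norm $N$ is $C^2$ away from $0$, as it is for Euclidean and Mahalanobis costs.
* **(A3)** The vectors $\delta(x)$, $x\in\partial F$, span $\mathbb R^m$.

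If the budget were known to equal a small $b$, the classifier $A=\{x:\operatorname{dist}(x,F^c)\ge b\}$ would give $A^b=F$, and nothing would be lost. The price of knowing only that $B\le b$ is therefore
$$\operatorname{Price}(b)=\inf\Big\{\sup_{0\le B\le b}\operatorname{err}(A^B)-\operatorname{err}(F)\ :\ A^B\text{ is }\beta\text{-fair for all }B\in[0,b]\Big\}.$$

Let $\mathbf n$ be the outer unit normal of $F$ and $\sigma$ the surface measure. Manipulation changes the disparity of $F$ at the initial rate
$$J=\int_{\partial F}\delta\,N(\mathbf n)\,d\sigma .$$

**Definition 3 (Plan).** A *plan* consists of finitely many points $x_j$, weights $\gamma_j\ge0$, and vectors $u_0,u_1\in\mathcal T$. Its *drift* is $u_1-u_0-\sum_j\gamma_j\delta(x_j)$. With $\ell_\pm=\max(\pm\ell,0)$, its two *costs* are
$$C_0=\sum_j\gamma_j\ell_+(x_j)-\lambda\cdot u_0,\qquad C_1=\sum_j\gamma_j\ell_-(x_j)-\lambda\cdot u_1 .$$
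Let $\kappa$ be the infimum of $\max(C_0,C_1)$ over plans with drift $J$.

A plan lets an extra volume $\gamma_jb$ of agents near $x_j$ succeed by manipulating, while the disparity moves from $\Delta^*+bu_0$ to $\Delta^*+bu_1$. Its costs are the resulting losses, per unit of $b$, at budgets $0$ and $b$.

**Theorem 3.** *Let $d\ge2$ and assume (A1)–(A3). As $b\to0$,*
$$\operatorname{Price}(b)=\kappa b+o(b).$$
*The lower bound holds even for randomized classifiers, with the randomness revealed to agents or hidden, and even if fairness and error are evaluated only at budgets $0$ and $b$.*

*Proof sketch.* Any nearly optimal classifier admits a layer of manipulators along $\partial F$. Duality converts the disparity of this layer into error. Conversely, a plan is realized by thin rejected slots inside $F$ and thin accepted patches outside it. When $\beta=0$, teardrops make the fairness exact.

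**Theorem 4.** *Let $d\ge2$ and assume (A1)–(A3). If $\partial F$ is mixed, then $\operatorname{Price}(b)=O(b^2)$, and this is attained with $\Delta(A^B)=\Delta^*$ for all $B\le b$. If $\nabla\ell\neq0$ somewhere on $\partial F$, then $\operatorname{Price}(b)=\Omega(b^2)$.*

The quadratic lower bound does not rely on the fairness constraint being active. Thus, on a mixed boundary, requiring fairness at every budget does not change the order of the loss.

**Two groups:** Let $m=1$. On $\partial F$ we have $w=\lambda\delta$. So when $\lambda>0$, the classifier $F$ is locally more selective than the conventional classifier $\{w\ge0\}$ at boundary points where $\delta>0$, and more inclusive where $\delta<0$. The boundary is mixed exactly when both occur.

Let $a_+$ and $a_-$ be the suprema of $|\delta|/|\ell|$ over the points with $J\delta(x)<0$ that lie in $F$ and outside $F$, respectively. An empty supremum is $0$, and the value $\infty$ is allowed.

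**Corollary 1.** *Let $m=1$ and assume (A1)–(A3).*

*(a) If $J=0$, then $\kappa=0$. For $J\ne0$,*
$$\kappa=\begin{cases}|J|\,/\,(a_++a_-)&\text{if }\beta=0,\\ |J|\,/\,(\max(a_+,1/\lambda)+a_-)&\text{if }\beta>0,\ \lambda>0,\ J>0,\\ |J|\,/\,(a_++\max(a_-,1/\lambda))&\text{if }\beta>0,\ \lambda>0,\ J<0.\end{cases}$$

*(b) If $\beta=0$ and the sets $\{\delta>0\}$ and $\{\delta<0\}$ are connected, then $\operatorname{Price}(b)=O(b^2)$.*

The connectedness in (b) holds for PR fairness in the linear model of Estornell et al., where $h>0$ and $\mathbb P(g=1\mid x)$ is monotone in a linear function of $x$.

## 6 An Example

Let $x$ be standard normal in $\mathbb R^d$, with Euclidean cost, and let $u\in(0,1)$ be the quantile of $x_1$. Take $\mathbb P(g=1\mid x)=u$ and $\mathbb P(y=1\mid x)=(u+\frac13)/2$, with $g$ and $y$ independent given $x$. For PR fairness, $\delta=(4u-2)h$ and $w=(u-\frac23)h$. The threshold $u\ge\theta$ has disparity $2\theta(1-\theta)$.

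The conventional threshold is $\frac23$. For $\beta=\frac38$, the multiplier $\lambda=\frac1{12}$ gives $\ell=\frac23(u-\frac34)h$, so $F=\{u\ge\frac34\}$. This classifier is more selective, and it suffers reversal once manipulation lowers its effective threshold to $\frac12$. Its rejection region is mixed, so Theorem 2 applies.

Here $J\approx0.318$, $a_+=0$ and $a_-=4$. Raising the threshold on $x_1$ by $b$ keeps $F$ fair on $[0,b]$ at a loss of $Jb/12+o(b)$. By Corollary 1, the optimal loss is $Jb/16+o(b)$.

## Supplement

### The tube formula

**Lemma 3.** *Let the norm and a closed set $S$, in place of $F$, satisfy (A2). Put $\xi=\nabla N(\mathbf n)$ on $\partial S$. There is $t_0>0$, depending only on the norm and the ball radius, such that for $B\le t_0$ and integrable $f$,*
$$\int_{S^B\setminus S}f=\int_0^B\!\!\int_{\partial S}f(p+t\xi(p))\,N(\mathbf n(p))\det\big(\mathrm{Id}+tD\xi(p)\big)\,d\sigma(p)\,dt. \tag{2}$$
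*Here $D\xi$ acts on the tangent space and is uniformly bounded. If $S$ is compact and convex, (2) holds for all $B$.*

*Proof.* The vector $\xi$ is the unique maximizer of $v\cdot\mathbf n$ over $K$, so $\|\xi\|=1$ and $\xi\cdot\mathbf n=N(\mathbf n)$. Let $x\notin S$ have a nearest point $p\in S$ at distance $t$. The tangent plane at $p$ separates $x+tK$ from the inner touching ball. Hence $x=p+t\xi(p)$.

The ball condition makes $\mathbf n$ and $\xi$ Lipschitz, and gives $|(p-p')\cdot\mathbf n(p)|\le C|p-p'|^2$. Suppose $p+t\xi(p)=p'+t'\xi(p')$ with $t,t'\le t_0$. Then $|p-p'|\le Ct_0$ and
$$p-p'=(t'-t)\xi(p)+t'\big(\xi(p')-\xi(p)\big).$$
Taking the inner product with $\mathbf n(p)$ gives $|t-t'|\le Ct_0|p-p'|$, and so $|p-p'|\le Ct_0|p-p'|$. For small $t_0$ this forces $(p,t)=(p',t')$.

Each $p+t\xi(p)$ with $0<t\le t_0$ lies in the outer touching ball. By injectivity, its distance from $S$ is exactly $t$. Since $\mathbf n^\top D^2N(\mathbf n)=0$, the map $D\xi$ preserves the tangent space, and a change of variables gives (2).

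If $S$ is convex, the supporting half-space shows that $p+t\xi(p)$ has distance $t$ for every $t>0$. Nearest points are unique because $K$ is strictly convex. The determinant is positive because $D\xi$ is a product of two positive semidefinite maps. ∎

The ball condition also bounds the area of $\partial S$ in unit balls. For Schwartz $f$, each derivative of (2) in $B$ is therefore bounded on $[0,t_0]$, uniformly over sets with the same ball radius.

### Proofs

**Proof of Theorem 1.** We may take the cost to be $|x-x'|$. We first prove a claim. If $P,P'\subset\mathbb R$ are uniformly discrete and not both empty, then
$$G(t)=\sum_{a\in P}\delta(a+t)+\sum_{a\in P'}\delta(a-t)$$
is analytic and not identically zero.

Indeed, $G$ is the convolution of the standard Gaussian density with a signed measure $\Lambda$ whose variation on unit intervals is bounded, so $G$ is analytic. The measure $\Lambda$ is a nonatomic measure, from group 1, minus a nonzero atomic measure, from group 0. Thus $\Lambda\neq0$. It is tempered, and the Fourier transform of the Gaussian has no zeros, so $G\not\equiv0$.

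Now suppose $A\ne\emptyset,\mathbb R$. Write $A^c$ as a disjoint union of intervals $(a_i,a_i')$ with half-lengths $r_i\in(0,\infty]$. Put $f_i(t)=\delta(a_i+t)+\delta(a_i'-t)$, omitting infinite endpoints, and
$$G_k(t)=\sum_{i:\,r_i>t}f_i^{(k)}(t).$$
On $(t_0,b)$ with $t_0>0$, the contributing intervals have $2t_0$-separated left endpoints, and likewise right endpoints. So these sums converge absolutely and uniformly there.

Since $G_0$ is almost everywhere the derivative of $t\mapsto\Delta(A^t)$, it vanishes almost everywhere on $(0,b)$. The distributional derivative of $G_k$ is $G_{k+1}\,dt$, minus an atom of mass $\sum_{r_i=r}f_i^{(k)}(r)$ at each $r$. By induction, every $G_k$ and every such atom vanishes on $(0,b)$.

Thus, for each $r\in(0,b)$, the function $\sum_{r_i=r}f_i$ vanishes to infinite order at $r$. By the claim, no interval has half-length in $(0,b)$. Then $\sum_if_i=G_0$ vanishes on $(0,b)$, which contradicts the claim. ∎

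**Proof of Lemma 1.** Put $\psi_x(s)=s-\|x-z(s)e\|$ and $\psi^*(x)=\max_{s\in[0,1]}\psi_x(s)$, so that $H=\{\psi^*>0\}$. The function $z$ is concave and decreasing, so $s$ is a concave function of $z$. Hence $\psi_x(s)$ is jointly concave in $(x,z)$. It follows that $\psi^*$ is concave. It is also 1-Lipschitz and at most 1. In particular, $H$ is open and convex.

We claim that $\psi^*(x)=\operatorname{dist}(x,H^c)$ on $H$. The Lipschitz bound gives $\le$. For the converse, take $x\in H$ off the line $\mathbb Re$. Let $s$ attain the maximum, and put $p=z(s)e$. Then $\psi^*(p)\ge s=\psi^*(x)+\|x-p\|$. By concavity, $\psi^*$ decreases at rate at least 1 along the ray from $p$ beyond $x$. This ray therefore leaves $H$ within distance $\psi^*(x)$ of $x$. Because $d\ge2$, such $x$ are dense in $H$, and the claim follows. So $H_\tau=\{\psi^*>\tau\}$, and $H_1=\emptyset$.

Consider the Lipschitz map $\Theta(v)=v+z(\tau+\|v\|)e$ on $(1-\tau)\operatorname{int}K$. The preimages of $x$ correspond, through $s=\tau+\|v\|$, to the roots $s<1$ of $\psi_x(s)=\tau$. The Jacobian determinant at such a preimage is
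$$1-c(s)\zeta(v)=\psi_x'(s).$$
For almost every $x$, the norm is differentiable and this determinant is nonzero at all preimages. Since $\psi_x$ is concave in $z$, the number of roots with $\psi_x'<0$ is then one if $\psi^*(x)>\tau>\psi_x(1)$, and zero otherwise. This condition says that $x\in H_\tau\setminus(1-\tau)K$.

Apply the area formula to $\Theta$ on the set where its determinant is negative. Passing to polar coordinates gives (1). ∎

**Proof of Lemma 2.** Choose distinct $x_1,\dots,x_I\in E$ such that the $\delta(x_i)$ generate $\mathbb R^m$ as a cone. Part (a) holds for small balls $U_i$ around them, by compactness of the unit sphere. Writing $-\sum_i\delta(x_i)$ as a nonnegative combination gives weights $\omega_i>0$ for which the vectors $v_i=\omega_i\delta(x_i)$ sum to zero.

Define $\epsilon_i(u)=\frac1n\sum_j\delta(x_{ij}+ru)-v_i$ and $\widetilde T=T/(nr^d)$. We must solve
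$$\sum_i\int_{H^i_\tau}(v_i+\epsilon_i)=\widetilde T(\tau). \tag{3}$$

*The unknowns.* Let $\Gamma(c)=\int(c\zeta-1)_+\,d\nu$. This function is convex and Lipschitz, and $\Gamma(1)=0$. Convexity of the norm gives $\zeta(u)\ge1-\|u-e\|$ on $\partial K$, so $\Gamma(2)>0$. Hence $\Gamma$ is increasing and bi-Lipschitz on $[2,\infty)$.

Let $\mathcal A$ be the set of tuples $\alpha=(\alpha_i)$ of 1-Lipschitz functions $[0,1]\to[-1,1]$. It is complete in the supremum metric. Given $\alpha\in\mathcal A$, put
$$a_i(s)=\Gamma(2)+1+s+\alpha_i(s),\qquad c_i=\Gamma^{-1}\circ a_i .$$
Each $c_i$ is continuous, nondecreasing and at least 2, so it defines a teardrop $H^i$. All these teardrops lie in a fixed ball $L_0K$. For any $\eta_0>0$, small enough $U_i$ and $\eta$ ensure that $|\widetilde T|_{d+1}\le\eta_0$ and that $|\epsilon_i|_{d+1}\le\eta_0$ on $L_0K$.

*The equation.* By (1) and $\sum v_i=0$, the constant terms in (3) add up to
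$$\int_\tau^1(s-\tau)^{d-1}\sum_iv_i\alpha_i(s)\,ds.$$
Both sides of (3) have vanishing derivatives of all orders below $d$ at $\tau=1$. So we lose nothing by applying $\mathcal L=\frac1{(d-1)!}(-\partial_\tau)^d$, and (3) is equivalent to
$$\sum_iv_i\alpha_i(\tau)=\mathcal L\widetilde T(\tau)-\sum_iR_i[\alpha](\tau), \tag{4}$$
where
$$\begin{aligned}R_i[\alpha](\tau)={}&\mathcal L\int_{(1-\tau)K}\epsilon_i\ +\ a_i(\tau)\,\epsilon_i(z_i(\tau)e)\\&+\int_\tau^1\!\!\int_{\partial K}(c_i(s)\zeta(u)-1)_+\,\mathcal L\Big[(s-\tau)^{d-1}\epsilon_i\big(z_i(s)e+(s-\tau)u\big)\Big]\nu(du)\,ds .\end{aligned}$$

This expression involves at most $d$ derivatives of $\epsilon_i$, while $d+1$ derivatives are bounded by $\eta_0$. Also $a_i$ is 2-Lipschitz, and $a_i,c_i,z_i$ are Lipschitz functions of $\alpha$ in the supremum metric. Therefore $R_i[\alpha]$ is bounded by $C\eta_0$, is $C\eta_0$-Lipschitz in $\tau$, and satisfies
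$$\sup|R_i[\alpha]-R_i[\alpha']|\le C\eta_0\sup|\alpha-\alpha'|.$$

Let $P$ be a right inverse of the linear map $(\alpha_i)\mapsto\sum v_i\alpha_i$. For small $\eta_0$, the map $\alpha\mapsto P(\mathcal L\widetilde T-\sum_iR_i[\alpha])$ is a contraction of $\mathcal A$ into itself. Its fixed point solves (4).

If $T$ is given only on $[0,\frac12]$, extend it by its Taylor polynomial of degree $d+1$ at $\frac12$, multiplied by a fixed cutoff that equals 1 near $\frac12$ and 0 near 1. This increases its norm by at most a constant factor, which we absorb into $\eta$. ∎

**Proof of Theorem 2.** Let $R=F^c$. If $\delta$ vanishes on $R$, take $A=F$. Otherwise, project $\delta$ onto the span of $\delta(R)$. This changes nothing on $R$ and lets us apply Lemma 2 to $E=R$, with $U_i\subset R$.

*Grids.* Let $Q=\prod_j(-N(e_j),N(e_j))$, where the $e_j$ are the coordinate vectors. Then $Q\supseteq\operatorname{int}K$ and $Q_\tau=(1-\tau)Q$ for $\tau<1$. An *$r$-box* is an open cell of the grid $r\prod_j2N(e_j)\mathbb Z$, and is a translate of $rQ$.

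Fix $r_*$ and an $r_*$-box $Z_i\subset U_i$ for each $i$. For large integers $M$ and $k_0$, chosen in that order, put $r_k=r_*M^{-k_0-k}$ for $k\ge-1$. Let $Z_{i,k}$ be the slab formed by the bottom layer of $r_k$-boxes in $Z_i$. The set $W_{i,k}=Z_{i,k-1}\setminus Z_{i,k}$ consists of $M-1$ layers and has volume $(M-1)r_k\operatorname{vol}(Z_i)/r_*$. In Steps 1–4, constants do not depend on $M$, $k_0$ or $k$.

At stage $k\ge0$, write $r=r_k$, and let $\Omega_k$ be $R$ minus all earlier cells. We construct disjoint cells in $\Omega_k$ that avoid the slabs $Z_{i,k}$. They are $r$-boxes together with $O(r^{3/2-d})$ teardrops scaled by $r$, and they satisfy
$$\sum_{U\text{ of stage }k}\Delta(U_{r\tau})=(1-\tau)^d\Delta(\Omega_k)\quad(0\le\tau\le1),\qquad \mathbb P(\Omega_{k+1})\le Cr. \tag{5}$$
Earlier cells avoid $Z_{i,k-1}$, so each $W_{i,k}$ is still unused.

*Step 1: reserve room.* Put $n=r^{3/2-d}$ and fix an integer $L>L_0$. Reserve $\lfloor\omega_in\rfloor$ disjoint blocks of $L\times\dots\times L$ boxes in $W_{i,k}$. Their volume is $O(r^{3/2})$. For $M>L$ and large $k_0$, they fit and occupy at most half of $W_{i,k}$.

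*Step 2: fill with boxes.* Let $Y$ be the union of the $r$-boxes contained in $\Omega_k$ that lie outside the blocks and the slabs $Z_{i,k}$. The grids are nested. So almost every point of $\Omega_k\setminus Y$ lies in a block or slab, or within $Cr$ of $\partial F$, or within $Cr$ of the boundary of an earlier teardrop.

A teardrop of stage $j<k$ is convex with diameter $O(r_j)$, so this neighborhood of its boundary has volume $O(rr_j^{d-1})$. The sum over all earlier teardrops is $O(r\sum_jr_j^{1/2})=O(r)$. By regularity of $F$, we obtain $\mathbb P(\Omega_k\setminus Y)\le Cr$.

*Step 3: balance.* The vector $v=\Delta(Y)-\Delta(\Omega_k)$ has $|v|\le Cr$. While $|v|>C'r^d$, use Lemma 2(a) to choose $i$ with $v\cdot\delta\ge c_0|v|$ on $U_i$, and remove from $Y$ one box of $W_{i,k}$. The disparity $v'$ of this box has size $O(r^d)$, and for a large constant $C'$,
$$|v-v'|\le|v|-\frac{v\cdot v'}{|v|}+\frac{|v'|^2}{2|v|}\le|v|-\frac{c_0}2\operatorname{vol}(rQ).$$
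The process thus removes volume at most $Cr$. We choose $M$ so that half of each $W_{i,k}$ exceeds this volume, and boxes never run out. At the end, $|v|\le C'r^d$, and still $\mathbb P(\Omega_k\setminus Y)\le Cr$.

*Step 4: correct exactly.* A box $U$ with center $x$ satisfies
$$\Delta(U_{r\tau})=(1-\tau)^dr^d\int_Q\delta\big(x+r(1-\tau)u\big)\,du .$$
Since $Q$ is symmetric, the linear Taylor term integrates to zero. In $C^{d+1}$ norm, this function therefore differs from $(1-\tau)^d\Delta(U)$ by at most $Cr^{d+2}\max_{j\le d+1}\sup_U|D^j\delta|$. As $\delta$ is Schwartz, these errors sum to $O(r^2)$. Thus
$$T(\tau)=(1-\tau)^d\Delta(\Omega_k)-\sum_{U\subset Y}\Delta(U_{r\tau})$$
satisfies $|T|_{d+1}\le C(r^2+r^d)\le\eta r^{3/2}=\eta nr^d$ for large $k_0$. Its derivatives of order below $d$ vanish at 1.

Apply Lemma 2 with the block centers as sites. It supplies one teardrop inside each block. These teardrops and the boxes of $Y$ satisfy (5).

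*Conclusion.* Let $A$ be the complement of the union of all cells. It is closed and contains $F$, and item 1 follows from (5). Setting $\tau=0$ in (5) gives $\Delta(\Omega_k)=0$ for $k\ge1$. A cell $U$ of stage $k$ has $U_B=\emptyset$ for $B\ge r_k$. Hence
$$\Delta(A^B)=-\sum_k(1-B/r_k)_+^d\,\Delta(\Omega_k)=(1-B/r_0)_+^d\,\Delta(F),$$
which is item 2.

For item 3, let $B<r_0$ and let $k$ be the first index with $r_k\le B$. All stages from $k$ on have total probability at most $\mathbb P(\Omega_k)\le CMB$. At a stage $j<k$, manipulators occupy at most a fraction $dB/r_j$ of the volume of each box. Since $h$ is Schwartz, their probability is at most $(dB/r_j)(\mathbb P(\Omega_j)+Cr_j)$. By (5) this is $O(B)$, with a constant depending on $M$ and $r_0$ but not on $j$. The teardrops of stage $j$ contribute $O(Br_j^{1/2})$. There are $O(\log(1/B))$ such stages. ∎

**Proof of Theorem 3.** Extend $\Delta$ and $\operatorname{err}$ to acceptance probabilities $q:\mathbb R^d\to[0,1]$ by integrating against $q$. By (A1),
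$$\operatorname{err}(q)-\operatorname{err}(F)=\int|\ell|\,|q-\mathbf 1_F|-\lambda\cdot(\Delta(q)-\Delta^*). \tag{6}$$
The last term, with its sign, is nonnegative when $q$ is $\beta$-fair. Also $\ell=0$ on $\partial F$. Lemma 3, applied on both sides of $\partial F$, gives
$$\int_{\operatorname{dist}(x,\partial F)\le t}|\ell|=O(t^2). \tag{7}$$

*Duality.* Let $G(v)$ be the infimum of $\max(C_0,C_1)$ over plans with drift $v$. It is finite, because $\mathbb R^d$ is mixed and (A3) holds. It is nonnegative, and it is sublinear because plans can be added and scaled. So there is $\mu\in\mathbb R^m$ with $\mu\cdot v\le G(v)$ for all $v$, and $\mu\cdot J=\kappa$.

As a plan with drift $v$ varies over all plans, the pairs $(C_0-\mu\cdot v,\ C_1-\mu\cdot v)$ form a convex cone that misses the open negative quadrant. By separation, some $\theta\in[0,1]$ satisfies $\theta C_0+(1-\theta)C_1\ge\mu\cdot v$ for every plan. Taking a single point with $u_0=u_1=0$, and then no points, yields
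$$\varphi:=\theta\ell_++(1-\theta)\ell_-+\mu\cdot\delta\ge0, \tag{8}$$
$$-\theta\lambda\cdot u_0-(1-\theta)\lambda\cdot u_1\ge\mu\cdot(u_1-u_0)\qquad(u_0,u_1\in\mathcal T). \tag{9}$$

*Lower bound.* Let $q_0$ and $q_b$ be the acceptance probabilities at budgets $0$ and $b$, both $\beta$-fair. Under either kind of randomization,
$$q_b(x)\ge q_0(x')\quad\text{whenever }\|x-x'\|\le b. \tag{10}$$
Let $\mathcal E_0$ and $\mathcal E_b$ be their excess errors (6). We may restrict to a sequence $b\to0$ along which both are $O(b)$. Both $1-q_0$ and $q_b$ are at least $q_b-q_0\ge0$. So (6) and (9) give
$$\theta\mathcal E_0+(1-\theta)\mathcal E_b\ge\int\varphi\,(q_b-q_0). \tag{11}$$

Take a smooth compactly supported function $\chi$ with $0\le\chi\le\varphi$, and a smooth compactly supported vector field $X$ with $\|X\|\le1$. By (10) and a change of variables,
$$\int\varphi\,(q_b-q_0)\ge\int\chi(x)\big[q_0(x-bX(x))-q_0(x)\big]dx=b\int q_0\operatorname{div}(\chi X)+O(b^2).$$
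The function $\operatorname{div}(\chi X)$ vanishes wherever $\chi$ does, and hence outside $\{h>0\}$. On that set $\ell\ne0$ almost everywhere, so (6) makes $q_0\to\mathbf 1_F$ locally in measure there. Therefore
$$\int q_0\operatorname{div}(\chi X)\longrightarrow\int_{\partial F}\chi\,X\cdot\mathbf n\,d\sigma .$$
The supremum of this limit over $\chi$ and $X$ is $\int_{\partial F}\varphi N(\mathbf n)\,d\sigma=\mu\cdot J=\kappa$. With (11), this proves $\max(\mathcal E_0,\mathcal E_b)\ge(\kappa-o(1))b$.

*Upper bound: slots and patches.* Fix a plan with drift $J$, and fix $\varepsilon>0$. Let the *slot* $S$ be the box $Q$ stretched by a factor $L$ in its last $d-1$ coordinates. Let the *patch* $D$ be the closed ellipsoid with semiaxes $1/L,L,\dots,L$. As $L\to\infty$,
$$\frac{\operatorname{vol}(S_\tau)}{\operatorname{vol}(S)}\to1-\tau,\qquad\frac{\operatorname{vol}(D^\tau)}{\operatorname{vol}(D^1)}\to\tau\qquad\text{in }C^{d+1}[0,1]. \tag{12}$$
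The first ratio equals $(1-\tau)(1-\tau/L)^{d-1}$. For the second, shrink the last $d-1$ coordinates by $L$. Then $D$ tends to a flat disc and $K$ to a perpendicular segment, which gives pointwise convergence. By (2) the ratio is a polynomial of degree at most $d$, so its derivatives converge too.

For fixed $L$, the linear maps sending $f$ to $\tau\mapsto\int_{S_\tau}f$ and to $\tau\mapsto\int_{D^\tau}f$ are bounded in $C^{d+1}$ norms. This follows from a linear change of variables for $S$, and from (2) for $D$.

*Upper bound: the classifier.* By (A3), there is a smooth compactly supported field $X$ with
$$\int_{\partial F}\delta\,X\cdot\mathbf n\,d\sigma=v:=u_0+\sum_{x_j\in F}\gamma_j\delta(x_j).$$
For small $b$, the sets $F'=(\mathrm{Id}+bX)(F)$ satisfy (A2) with a common radius. By Lemma 3,
$$\Delta\big((F')^{b\tau}\big)=\Delta^*+bv+b\tau J+O(b^2)\quad\text{in }C^{d+1}[0,1].$$

Choose a small ball $V_j$ around each $x_j$, and form $A$ from $F'$ as follows.

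* If $x_j\in F$, remove $\lfloor\gamma_jb^{1-d}/\operatorname{vol}(S)\rfloor$ translates of $bS$ lying in $V_j\cap F$.
* If $x_j\notin F$, add $\lfloor\gamma_jb^{1-d}/\operatorname{vol}(D^1)\rfloor$ translates of $bD$ lying in $V_j\setminus F$.

Keep these pieces a large constant times $b$ away from each other and from $\partial F$, so that they do not interact at budgets up to $b$. They need total volume $O(b)$, so they fit for small $b$. Since $d\ge2$, the rounding is negligible.

Choose $L$ large, then the $V_j$ small, then $b$ small. For each site $p$ used in $V_j$, the function $u\mapsto\delta(p+bu)$ is then as close as we like to the constant $\delta(x_j)$ in $C^{d+1}$ on $S\cup D^1$. By (12), at budget $b\tau$ the slots near $x_j$ contribute approximately $-b(1-\tau)\gamma_j\delta(x_j)$ to the disparity, and the patches approximately $b\tau\gamma_j\delta(x_j)$. Since the plan has drift $J$, summing gives
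$$\Delta(A^{b\tau})=\Delta^*+b\big[(1-\tau)u_0+\tau u_1\big]+b\rho(\tau),\qquad|\rho|_{d+1}\le\varepsilon. \tag{13}$$
In the same way, (7), (12) and the continuity of $\ell$ give
$$\int_{A^{b\tau}\triangle F}|\ell|\le b\Big[(1-\tau)\sum_j\gamma_j\ell_+(x_j)+\tau\sum_j\gamma_j\ell_-(x_j)+\varepsilon\Big].$$
By (6), the excess error at every budget in $[0,b]$ is at most $b(\max(C_0,C_1)+O(\varepsilon))$. It remains to deal with $\rho$.

*The case $\beta>0$.* Before running the construction, subtract a small positive multiple of $\Delta^*$ from $u_0$ and $u_1$. This preserves the drift, changes the costs arbitrarily little, and puts both vectors in the interior of $\mathcal T$. For small $\varepsilon$ and $b$, (13) then gives $\beta$-fairness on $[0,b]$.

*The case $\beta=0$.* Now $u_0=u_1=\Delta^*=0$. The set $\operatorname{int}F$ is mixed, and by (A3) Lemma 2 applies to it. Use the lemma with
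$$r=2b,\qquad T(\tau)=b\rho(2\tau)\ \text{ on }[0,\tfrac12],\qquad nr^d=2^{d+1}\varepsilon b/\eta .$$
Note that $n\to\infty$ as $b\to0$. Choose sites in $U_i\cap F$, spaced as above from $\partial F$ and from all other pieces, and remove the resulting teardrops from $A$. This subtracts exactly $b\rho(\tau)$ from (13). The teardrops have total volume $O(\varepsilon b)$, with a constant independent of $\varepsilon$, so they add $O(\varepsilon b)$ to the error.

In both cases, let $\varepsilon\to0$ and take the infimum over plans. ∎

**Proof of Theorem 4.** If $\partial F$ is mixed, then by (A3) the cone generated by $\delta(\partial F)$ is $\mathbb R^m$. So there is a plan with drift $J$ that has $u_0=u_1=0$ and all $x_j\in\partial F$. Run the construction above with $\varepsilon=1$. Remove $\rho$ as in the case $\beta=0$, but apply Lemma 2 to $E=\partial F$. Then $\Delta(A^B)=\Delta^*$ on $[0,b]$.

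All the balls $V_j$ and $U_i$ are now centered on $\partial F$ and do not depend on $b$. In each of them, the points of $F$ at distance between $Cb$ and $C'b$ from $\partial F$ have volume at least $c(C'-C)b$ for small $b$, with $c>0$ independent of $C'$. The slots and teardrops, with their spacing, need volume $O(b)$. So they all fit in these layers when $C'$ is a large constant. Then $A^B\triangle F$ lies within $O(b)$ of $\partial F$, and (6) and (7) bound the excess error by $O(b^2)$.

For the lower bound, take $p\in\partial F$ with $\nabla\ell(p)\ne0$, and let $\xi=\xi(p)$. Near $p$ we have $|\ell|\ge c\operatorname{dist}(\cdot,\partial F)$. Consider the points $x$ near $p$ such that $x\in F$ and $x+b\xi\notin F$, with both at distance at least $cb$ from $\partial F$. Since $\xi$ is transverse to $\partial F$, these points have volume $\Omega(b)$ when $c$ is small. For each of them, (10) gives
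$$(1-q_0(x))+q_b(x+b\xi)\ge1.$$
Integrating and using (6) yields $\mathcal E_0+\mathcal E_b=\Omega(b^2)$. ∎

**Proof of Corollary 1.** (a) If $J=0$, use the empty plan. Suppose $\beta>0$, $\lambda>0$ and $J>0$, so that $\mathcal T=(-\infty,0]$. If $a_+$ or $a_-$ is infinite, plans with a single point have arbitrarily small cost, so $\kappa=0$. Otherwise, every plan with drift $J$ satisfies
$$J\le|u_0|+\sum_{\delta(x_j)<0}\gamma_j|\delta(x_j)|\le\max(a_+,1/\lambda)\,C_0+a_-C_1 .$$
This gives the lower bound on $\kappa$. To approach it, spend the cost $C_0$ on the better of $u_0$ and a point nearly attaining $a_+$. If $a_->0$, also spend $C_1=C_0$ on a point nearly attaining $a_-$. For $J<0$, the term $|u_1|$ replaces $|u_0|$ and is charged to $C_1$. For $\beta=0$, both $u_0$ and $u_1$ vanish.

(b) By (A3), $\delta\neq0$ at some point of $\partial F$. So $\delta$ is not identically zero on $\operatorname{int}F$ or on $F^c$. It has integral zero on each of these sets, and hence takes both signs on each. The connected sets $\{\delta>0\}$ and $\{\delta<0\}$ thus meet both $F$ and $F^c$, so each meets $\partial F$. The boundary is mixed, and Theorem 4 applies. ∎
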